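# On Finding a Monadic Second-Order Sentence of Almost Minimal Quantifier Rank Consistent with a Sample of Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given positive and negative strings, we look for a monadic second-order sentence that separates them with as few nested quantifiers as possible. Strings carry their order and successor relations, and both element and set quantifiers are counted. We give a polynomial-time algorithm whose output exceeds the minimal quantifier rank by at most one, even when the alphabet is part of the input. In that setting the error cannot be removed unless P = NP. We also show that, over any alphabet with at least two letters, the worst-case rank for strings of length at most $n$ is $\log^* n-\log^*\log^* n+O(1)$. The algorithm cuts strings into blocks with few distinct letters, and uses those letters to write a counter that locates a block where two strings differ.

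## 1 Introduction

A sample is a finite collection of strings, each classified as positive or negative. We want a logical sentence that reproduces the classification. Table 1 shows a small instance.

*Table 1*

| String | Class |
|---|---|
| $abba$ | positive |
| $aba$ | negative |
| $aababb$ | positive |
| $abbab$ | negative |

The following sentence of monadic second-order logic (MSO) says that the length is even, so it is consistent with this sample. Here $S$ is the successor relation and $X$ ranges over sets of positions. The quantifier rank is three.

$$\exists X\Big(\forall x\forall y\big(S(x,y)\to(X(x)\leftrightarrow\neg X(y))\big)\wedge\forall x\big(X(x)\vee\exists y\,y<x\big)\wedge\forall x\big(\neg X(x)\vee\exists y\,x<y\big)\Big).$$

Kaiser [9] studied the search for consistent formulas of minimal quantifier rank over arbitrary finite structures, with an exponential-time algorithm. Rocha, Martins and Ferreira [14] obtained polynomial time for first-order logic on strings with successor, using the analysis of Ehrenfeucht–Fraïssé games in [11]. They closed by proposing to add the linear order and to pass to MSO, which defines exactly the regular languages [2].

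We treat MSO on strings with order and successor, and prove three results.

- A consistent sentence of rank at most one above the minimum can be written out in polynomial time. Neither the rank nor the alphabet is fixed (Theorem 1).
- Over any alphabet with at least two letters, and for large $n$, the worst-case minimal rank for strings of length at most $n$ is one of two explicit consecutive integers. Both are $\log^*n-\log^*\log^*n+O(1)$ (Theorem 2).
- When the alphabet is part of the input, exact minimization is NP-hard, even for one positive and one negative string (Theorem 3).

Earlier results make polynomial time look unlikely. In grammatical inference, the smallest consistent deterministic automaton cannot be approximated within any polynomial unless P = NP [13]. Under the same assumption, MSO model checking on strings has no fixed-parameter algorithm with elementary dependence on the sentence [5]. See [10] for fine-grained bounds on trees and graphs of bounded treewidth. MSO hypotheses are also learned in [6], but there the examples are positions of a single string.

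Our algorithm balances two towers of exponentials. The first is the cost of computing the rank-$r$ type of a factor with $K$ distinct letters. The second is the number of such factors that a sentence of rank $r+1$ can count. We make the second tower one level higher than the first. We can then choose $K$ so that types are cheap and every factor can still be located.

The counter builds on the nested counters of Stockmeyer [15] and on encodings of hereditarily finite sets, as used by Hella and Vilander [7] to define long strings by short sentences. Their count of types already implies our worst-case lower bound up to an additive constant. Bounds of the $\log^*$ kind for the first-order depth of graphs appear in [12]. Our problem needs two things beyond these constructions: the counter must be written over an arbitrary given string with a single set, and it cannot afford a constant overhead in rank.

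Section 2 describes types and how to compute them. Section 3 constructs the counter, and Section 4 turns it into sentences that distinguish two strings. Section 5 presents the algorithm and the worst-case bound. Section 6 proves hardness, and Section 7 concludes.

## 2 Strings, Types and Monadic Games

A string $w$ is a structure on $\{1,\dots,|w|\}$ with relations $<$, $S$ and $P_a$ for each letter $a$. We write $\mathrm{alph}(w)$ for its set of letters and $w(x,y]$ for the factor on positions $x+1,\dots,y$. A pair $(w,Z)$, where $Z$ is a set of positions, is also viewed as a string whose letters carry one extra bit.

The *rank* of an MSO formula is the nesting depth of its quantifiers of both kinds. Restricting all element quantifiers by a quantifier-free condition does not change the rank. We write $\varphi^Y$ for the restriction to a set $Y$. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Logarithms are binary, and $\log^*n$ is the least $j$ with $\exp_j(1)\ge n$.

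A *sample* $\mathcal S=(P,N)$ is a pair of disjoint finite sets of strings, and $|\mathcal S|$ is their total length. A sentence is *consistent* with $\mathcal S$ if it is true on $P$ and false on $N$. The least rank of such a sentence is $\mathrm{opt}(\mathcal S)$.

We write $u\equiv_r v$ if $u$ and $v$ agree on all sentences of rank at most $r$. Equivalently, the Duplicator wins the $r$-round game in which the Spoiler chooses an element or a set in each round [4].

A position $x$ factorizes $w$ as $p\,m\,q$. The *window* $m$ consists of $x$ and its neighbors, with $x$ underlined.

**Lemma 1.** *The relation $\equiv_r$ is preserved by concatenation. For $r\ge1$, we have $(w,x)\equiv_r(w',x')$ if and only if the corresponding factorizations satisfy $m=m'$, $p\equiv_r p'$ and $q\equiv_r q'$.*

*Proof.* The Duplicator plays separately in each factor, and copies moves in $m$. The only atoms at risk are successor atoms between chosen positions of neighboring factors. The distinguished position $x$ is not such a position. So if two such positions have been chosen, each of the two factor games has a spare round. A winning strategy with a spare round matches first positions with first positions and last with last, so these atoms are preserved.

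Conversely, $m$ is described at rank one, and $p$ and $q$ are defined from $x$ without quantifiers. ∎

**Definition 1 (Types).** Put $\mathrm{tp}_1(w)=\mathrm{alph}(w)$. For $r\ge2$, let

$$\mathrm{el}_r(w)=\{(\mathrm{tp}_{r-1}(p),m,\mathrm{tp}_{r-1}(q))\mid x\text{ a position of }w\},$$

$$\mathrm{set}_r(w)=\{\mathrm{tp}_{r-1}(w,Z)\mid Z\text{ a set of positions of }w\}.$$

Put $\mathrm{tp}_2=\mathrm{el}_2$, and $\mathrm{tp}_r=(\mathrm{el}_r,\mathrm{set}_r)$ for $r\ge3$.

By Lemma 1 and induction, $\mathrm{tp}_r(u)=\mathrm{tp}_r(v)$ if and only if $u\equiv_r v$. We may omit $\mathrm{set}_2$ because it depends only on which letters occur once and which occur more often, and $\mathrm{el}_2$ records this.

**Lemma 2.** *There is a constant $\kappa$ such that the following holds for $r,A\ge2$, with*

$$E(r,A)=\exp_{r-2}\big((2^rA)^\kappa\big).$$

*For a string $w$ over $A$ letters, the type $t=\mathrm{tp}_r(w)$ can be written with at most $E(r,A)$ bits. Both $t$ and a sentence $\chi_t$ of rank at most $r$ defining the strings of type $t$ can be computed in time polynomial in $|w|$ and $E(r,A)$.*

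*Proof.* As $x$ moves right, $\mathrm{alph}(p)$ grows and $\mathrm{alph}(q)$ shrinks. Hence

$$|\mathrm{el}_2(w)|\le(2A+1)(A+1)^3. \tag{1}$$

Write sets as sorted lists without repetition. For a suitable constant $\kappa_0$, the sizes of types are then bounded by $B_2(A)=A^{\kappa_0}$ and $B_{r+1}(A)=2^{\kappa_0B_r(2A)}$. For large enough $\kappa$, induction gives $2\kappa_0B_r(A)\le E(r,A)$.

We compute $\mathrm{tp}_r(wa)$ from $\mathrm{tp}_r(w)$ recursively. In $\mathrm{set}_r$, append $(a,0)$ and $(a,1)$ to each member. In $\mathrm{el}_r$, append $a$ to $q$, except in the triple of the last position. There, append $a$ to the window. That triple also yields the triple of the new last position: the left neighbor in the old window, if any, is appended to $p$. Each component causes at most two recursive calls, so one update takes time $2^rE(r,A)^{O(1)}$.

The sentence $\chi_t$ says that each listed triple is realized and that every position realizes one of them. It says the same for sets and the members of $\mathrm{set}_r$. Components are described recursively, restricted to $p$ and $q$ where necessary. Each is used twice, so the same bound applies. Finally, $2^r\le E(r,A)$. ∎

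## 3 Locating Formulas

In this section $u$ and $v$ have lengths between $3$ and $n$, and

$$r\ge3,\qquad k\ge r^2+3,\qquad n\le\exp_{r-1}(k-3),\qquad K=6k^2,\qquad J=r-3. \tag{2}$$

**Definition 2 (Blocks).** Put $c_0(w)=3$. If $c_{i-1}(w)<|w|$, let $c_i(w)$ be the least $y$ such that $w(c_{i-1}(w),y]$ has $K$ distinct letters, or $|w|$ if there is none. The $i$th *block* of $w$ is $w(c_{i-1}(w),c_i(w)]$.

Read a set $X$ of positions as a bit string, with zeros beyond both ends. Let $[\alpha\beta\gamma](y)$ be the formula of rank one saying that the bits at $y-1,y,y+1$ are $\alpha,\beta,\gamma$. The *flag* of $X$ is the first position satisfying $[101]$. Our goal is the following result.

**Proposition 1.** *Suppose that $u$ has an $(\ell+1)$st block, where $\ell\ge0$. In time polynomial in $n$, $k$ and $2^r$, one can construct a formula $\mathrm{Loc}(X)$ of rank at most $r$ and a set $X_0\subseteq[1,c_\ell(u)+1]$ containing $c_\ell(u)+1$ such that:*

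1. *$(u,X)\models\mathrm{Loc}$ whenever $X\cap[1,c_\ell(u)+1]=X_0$;*
2. *if $w\in\{u,v\}$ and $(w,X)\models\mathrm{Loc}$, then $c_\ell(w)$ is defined and is the flag of $X$.*

We first explain how one set writes a $k$-bit symbol in each block. A *cut* is a position $x$, not after the flag, that satisfies $[110](x-1)$. Call $X$ *well formed* in $w$ if:

- **(W1)** its first four bits are $1101$ when $\ell=0$, and $1100$ otherwise;
- **(W2)** it has a flag, and the flag is a cut;
- **(W3)** for consecutive cuts $x<x'$, the factor $w(x,x']$ has $K$ distinct letters and $w(x,x'-1]$ has $K-1$.

The cuts are then $c_0(w),\dots,c_{\ell'}(w)$ for some $\ell'$. We must force $\ell'=\ell$.

The $i$th *body* runs from $c_{i-1}(w)$ to the last zero before $c_i(w)$. It is followed by a *separator*, which is a run of at least two ones. The ones inside a body are isolated, and we call them *marks*. A *star* is a separator position satisfying $[111]$.

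**Example 1.** Disregarding (W3), the bits $11\;00100\;11\;000100\;111\;0\;1$ have cuts $3$, $10$ and $19$, and flag $19$. There are two bodies, with marks at $5$ and $13$. Position $17$ is a star.

The *code* of a body is $(\Gamma,\Delta)$, where $\Gamma$ is its set of letters and $\Delta$ is the set of letters at its marks. Sort $\Gamma$ in a fixed order of the alphabet, and divide it into $k$ classes by index modulo $k$. The *symbol* of the body is the $k$-bit string recording which classes meet $\Delta$.

Next, we choose the sequence of symbols to be written. Among the $2^k$ symbols, choose:

- $2^{k-1}$ *ordinary* symbols, of *height* $0$;
- a symbol $\#_j$ of height $j$, for each $1\le j\le J$;
- three further symbols $\rhd,\diamond,\lhd$ of height $J$.

Let $W_0$ list the ordinary symbols. All lists are numbered from zero. String number $i$ of $W_{j+1}$ is the concatenation, in increasing order, of the members of $W_j$ selected by the binary digits of $i$, followed by $\#_{j+1}$. By induction, $|W_j|=\exp_{j+1}(k-1)$, and string number $i$ has length at most $i+1$.

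Put $d=\lceil\log n\rceil$. By (2), $4d\le|W_J|$. Name the first $4d$ members of $W_J$ by triples $\langle i,\beta,\gamma\rangle$, with $0\le i<d$ and $\beta,\gamma\in\{0,1\}$. For $s=\sum_{i<d}\beta_i2^i$, let

$$R_s=\langle0,\beta_0,\gamma_0\rangle\cdots\langle d-1,\beta_{d-1},\gamma_{d-1}\rangle,\qquad\gamma_0=1,\quad\gamma_{i+1}=\beta_i\gamma_i.$$

The $\gamma_i$ are carries: bit $i$ of $s+1$ is $\beta_i\oplus\gamma_i$. The sequence

$$\Theta=\rhd\diamond R_0\diamond R_1\diamond\cdots R_{2^d-1}\,\diamond$$

has more than $n$ symbols. Let $\sigma$ consist of its first $\ell-1$ symbols followed by $\lhd$. If $\ell=0$, let $\sigma$ be empty.

Now we write $\sigma$ on $u$, abbreviating $c_i(u)$ to $c_i$. The set $X_0$ contains $c_\ell+1$, and it contains $c_i-2$ and $c_i-1$ for $0\le i\le\ell$. It also contains $c_i-3$ when the $i$th symbol of $\sigma$ is $\diamond$.

It remains to add marks. The $i$th body has at least $K-4$ distinct letters, so each class has at least $6k-1$. For each bit $1$ of the $i$th symbol, mark a position whose letter is in the corresponding class. Choose these marks in $[c_{i-1}+2,c_i-6]$ and at pairwise distance at least three. This is possible because each choice excludes at most $5+5(k-1)<6k-1$ positions of the body.

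No pattern $101$ is centered before $c_\ell$. Thus $X_0$ is well formed, and its bodies spell $\sigma$. From now on, any body whose code does not occur in $(u,X_0)$ is assigned a new symbol $\bot$ of height zero.

**Definition 3 (Cells and Profiles).** Let $X$ be well formed and $0\le j\le J$. Splitting the sequence of bodies after every symbol of height at least $j$ gives the *cells of level $j$*. The *value* of a cell of level $0$ is its symbol. The value of a cell of level $j+1$ is the set of values of its cells of level $j$.

A *link* of level $j$ is a triple $(C,z,C')$. Here $C$ and $C'$ are cells of level $j$, with $C$ before $C'$, and $z$ is a separator position between them. Its *profile* records:

- the values of $C$ and $C'$;
- whether $C$ and $C'$ are adjacent cells;
- whether $z$ is a star;
- whether a star other than $z$ lies between the start of $C$ and the end of $C'$.

**Lemma 3.** *Let $X$ be well formed in $w\in\{u,v\}$. If $(w,X)$ and $(u,X_0)$ have the same set of profiles at every level, then $(w,X)$ has exactly $\ell$ bodies.*

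*Proof.* If $\ell\le1$, there are no links. Then there is at most one body, and (W1) decides whether there is one.

Suppose $\ell\ge2$, and let $\sigma'$ be the sequence of symbols of $(w,X)$. At every level $\sigma$ has at least two cells. Hence $\sigma$ and $\sigma'$ have the same values, and the same pairs of adjacent values, at every level.

First, we show by induction on $j$ that cells of level $j$ in $\sigma$ or $\sigma'$ with equal values are equal as sequences of symbols. This is clear for $j=0$. Assume it for some $j<J$. Call a cell of level $j$ *closing* if its last symbol has height greater than $j$. In $\sigma$, every other cell belongs to $W_j$ and is followed by a later member of $W_j$ or by a closing cell. The same holds in $\sigma'$, because the adjacent pairs agree. So a cell of level $j+1$ is an increasing sequence from $W_j$ followed by at most one closing cell. It is determined by the set of its members, which completes the induction.

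Second, we show that the separator between two adjacent bodies has exactly one star if it follows $\diamond$, and none otherwise. This holds in $(u,X_0)$. A violation in $(w,X)$ would give a new profile of level $0$. For a forbidden or repeated star, take $z$ to be a star. For a missing star, take any $z$ in the separator.

Now consider cells of level $J$, and split them into *rows* after each $\diamond$. Two cells lie in consecutive rows exactly when they have a link in which $z$ is a star and there is no other star. So $\sigma$ and $\sigma'$ have the same pairs of cells in consecutive rows.

Let $\Omega$ be the last cell of $\sigma$, the only one containing $\lhd$. Both $\rhd$ and $\Omega$ occur in $\sigma'$. No adjacent pair ends in $\rhd$ or starts with $\Omega$. Hence $\sigma'$ starts with $\rhd$, and $\Omega$ occurs exactly at its end.

We claim that $\sigma'$ follows $\Theta$ until $\Omega$, and argue cell by cell. Adjacent pairs not involving $\Omega$ obey three rules:

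- after $\rhd$ or $\langle d-1,\cdot,\cdot\rangle$ comes $\diamond$;
- after $\diamond$ comes $\langle0,\cdot,1\rangle$;
- after $\langle i,\beta,\gamma\rangle$ with $i<d-1$ comes $\langle i+1,\cdot,\beta\gamma\rangle$.

Only the middle bit of the next cell is left open. In the second row, its pair with $\rhd$ forces this bit to be $0$. In a later row, its pair with the cell $\langle i,\beta,\gamma\rangle$ of the same index in the previous row forces it to be $\beta\oplus\gamma$. This proves the claim.

Finally, the row preceding that of $\Omega$ has the same set of cells in $\sigma$ and $\sigma'$, or is absent from both. Different rows of $\Theta$ have different sets of cells, so $\Omega$ lies in the same row in both sequences. The cell immediately before $\Omega$ is also the same, which fixes the place of $\Omega$ in that row. Thus $\sigma'=\sigma$. ∎

**Lemma 4.** *On $u$ and $v$, the hypotheses of Lemma 3 are expressed by a formula $\mathrm{Loc}(X)$ of rank at most $r$. It can be constructed in time polynomial in $n$, $k$ and $2^r$.*

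*Proof.* We use two observations. Being an interval has rank two. Also, the set of letters at positions satisfying a formula of rank one can be specified at rank two. For factors of $u$ or $v$, conditions on the number of distinct letters are then expressed by listing the $O(n^2)$ possible alphabets.

*Well-formedness.* Conditions (W1) and (W2) have rank at most three. For (W3), quantify over intervals $Y$ with at least two elements such that:

- no position before $\max Y$ satisfies $[101]$;
- the positions $y$ with $[110](y)$ and $y+1\in Y$ are exactly $\min Y-1$ and $\max Y-1$.

These are the intervals from one cut to the next. The conditions have rank two, because $y+1=\min Y$ and $y+1=\max Y$ have rank one. For instance, the latter is
$$\exists z(S(y,z)\wedge Y(z))\wedge\forall z(Y(z)\wedge y<z\to S(y,z)).$$
Membership in $Y$ minus one or both endpoints has rank one. So (W3) has rank three. Assume from now on that $X$ is well formed.

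*Selecting bodies.* Let $\mathrm{Good}(Z)$ say that:

- $Z$ lies before the flag;
- in every window, the zeros are all in $Z$ or all outside $Z$;
- $Z\cap X$ has at most one element, and any such element has a neighbor in $X$.

This has rank two. A good set consists of the zeros of some bodies and possibly one separator position, its *anchor*. Put
$$\mathrm{left}(y):=\exists z(y<z\wedge X(z)\wedge Z(z)),$$
and define $\mathrm{right}(y)$ symmetrically.

A *selector* is a pair $\zeta=(Z,\theta)$ with $\theta\in\{\mathrm{true},\mathrm{left},\mathrm{right}\}$. It selects the bodies whose zeros satisfy
$$\zeta(y):=Z(y)\wedge\neg X(y)\wedge\theta(y).$$
This formula has rank at most one. We abbreviate $(Z,\mathrm{true})$ to $Z$, and use this selector only for sets without an anchor.

*Level zero.* For $\theta\ne\mathrm{right}$, exactly one body is selected if and only if the following formula of rank two holds:

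$$\mathrm{Cell}_0(\zeta):=\exists y\,\zeta(y)\wedge\forall y\big([110](y)\wedge\theta(y)\wedge y+1\in Z\to\neg\exists z(z<y\wedge Z(z))\big).$$

For $\theta=\mathrm{right}$, use its mirror image. The marks of the selected body are defined at rank one by $[010](y)\wedge\theta(y)\wedge y+1\in Z$. Hence its code can be specified at rank two. Listing the codes of $(u,X_0)$ with symbol $t$ gives a formula $\mathrm{Val}_{0,t}(\zeta)$ of rank two.

*Links and higher cells.* Once $\mathrm{Cell}_j$ is defined, links are represented by the sets satisfying

$$\mathrm{Link}_j(Y):=\mathrm{Good}(Y)\wedge\mathrm{Cell}_j(Y,\mathrm{left})\wedge\mathrm{Cell}_j(Y,\mathrm{right}).$$

The two cells are adjacent exactly when every zero between two elements of $Y$ is in $Y$. This condition and the two conditions on stars have rank two.

For $j\ge1$, let $\mathrm{Cell}_j(\zeta)$ say that:

- some zero is selected, and every zero between selected zeros is selected;
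- for adjacent bodies $B,B'$ of which at least one is selected, both are selected exactly when the symbol of $B$ has height less than $j$.

The first condition has rank three. The second uses one quantifier over links of level $0$, followed by tests of rank two. So $\mathrm{Cell}_j$ has rank three for every $j\ge1$.

*Values.* Put
$$G_j(Z_j,\zeta):=\mathrm{Good}(Z_j)\wedge\mathrm{Cell}_j(Z_j)\wedge\forall y(Z_j(y)\to\zeta(y)).$$
This guard has rank at most $\min(3,j+2)$. For each value $t$ of level $j+1$ in $\sigma$, define

$$\mathrm{Val}_{j+1,t}(\zeta):=\bigwedge_{s\in t}\exists Z_j\big(G_j\wedge\mathrm{Val}_{j,s}(Z_j)\big)\ \wedge\ \forall Z_j\Big(G_j\to\bigvee_{s\in t}\mathrm{Val}_{j,s}(Z_j)\Big).$$

By induction, $\mathrm{Val}_{j,t}$ has rank at most $j+2$. Therefore each profile of level $j$ in $(u,X_0)$ can be specified at rank $j+2$.

Let $\Pi_j(X)$ say that each of these profiles is realized by a link and that every link of level $j$ realizes one of them. It has rank at most $j+3\le r$. Take $\mathrm{Loc}$ to be the conjunction of (W1)–(W3) and $\Pi_0,\dots,\Pi_J$.

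There are $O(n^2)$ profiles per level. A value has at most $rn$ hereditary members, counted with repetition, and each level of the recursion doubles their occurrences. This gives the bound on size and time. ∎

*Proof of Proposition 1.* Well-formedness and profiles depend only on the bits up to the successor of the flag, which gives item 1. Item 2 follows from Lemmas 3 and 4. ∎

## 4 Distinguishability Formulas

The formula $\mathrm{Loc}$ leaves the rest of $X$ free. So the set that carries the counter can also make the Spoiler's first move inside the located block. This is why locating a block costs only one quantifier.

**Proposition 2.** *Assume (2), and let $u,v$ have lengths between $3$ and $n$. Suppose that they have different numbers of blocks, or that two corresponding blocks are not $\equiv_r$-equivalent. Then a sentence of rank at most $r+1$ distinguishing $u$ and $v$ can be constructed in time polynomial in $n$ and $E(r,2K)$.*

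*Proof.* We may exchange $u$ and $v$. If only $u$ has an $(\ell+1)$st block, use $\exists X\,\mathrm{Loc}(X)$. It fails in $v$ because a flag has a successor.

Otherwise, let $b$ and $b'$ be inequivalent $(\ell+1)$st blocks of $u$ and $v$. Compute their types over their joint alphabet, which has at most $2K$ letters. We may assume that a component of $\mathrm{tp}_r(b)$ has a member missing from the same component of $\mathrm{tp}_r(b')$.

Let $\mathrm{Block}(Y)$ say that:

- $Y$ is a nonempty interval;
- $\min Y-1$ satisfies $[101]$, and no other position before $Y$ does;
- $Y\setminus\{\max Y\}$ has fewer than $K$ distinct letters;
- $Y$ has $K$ distinct letters or contains the last position.

This has rank two. When $\mathrm{Loc}(X)$ holds, it defines the $(\ell+1)$st block.

*Case 1: some $t=\mathrm{tp}_{r-1}(b,Z)$ is missing from $\mathrm{set}_r(b')$.* The complement of $Z$ has the same property, so assume that $Z$ contains the first position of $b$. Use

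$$\exists X\big(\mathrm{Loc}(X)\wedge\exists Y(\mathrm{Block}(Y)\wedge\chi_t^Y(X))\big).$$

It holds in $u$ with $X=X_0\cup Z$. If it held in $v$, then $t$ would belong to $\mathrm{set}_r(b')$. Its rank is at most $r+1$.

*Case 2: some triple $(s,m,t)$, arising from $b=pmq$, is missing from $\mathrm{el}_r(b')$.* Suppose first that $p$ is empty. The presence of this triple is expressed by saying that some set is a prefix spelling $m$ and its complement satisfies $\chi_t$. Under the set quantifier, this has rank at most $r-1$. So Case 1 applies. The same holds if $q$ is empty.

Now let $p$ and $q$ be nonempty. Let $\mathrm{Pat}(X)$ say that the bits of $X$ on the located block have the form $1^+0001^+$, that the three zeros spell $m$, and that $X$ has no later element. It has rank three: choose the block, choose the middle zero, and test each remaining condition with one quantifier.

Let $\mathrm{First}(Y)$ say that $Y$ is the maximal run of ones immediately after the flag. Let $\mathrm{Last}(Y)$ say that $Y$ is the last maximal run of ones. Both have rank two. Use

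$$\exists X\big(\mathrm{Loc}\wedge\mathrm{Pat}\wedge\exists Y(\mathrm{First}(Y)\wedge\chi_s^Y)\wedge\exists Y(\mathrm{Last}(Y)\wedge\chi_t^Y)\big).$$

It holds in $u$, by adding the positions of $p$ and $q$ to $X_0$. If it held in $v$, the triple would belong to $\mathrm{el}_r(b')$. Its rank is at most $r+1$. ∎

When $r$ is large relative to $n$, types may be expensive even over two letters. In that range, the sentence can supply its own alphabet for the counter.

**Proposition 3.** *There is a constant $r_0\ge3$ such that, if $r\ge r_0$ and $n\le\exp_{r-1}(r^2)$, any two distinct strings $u,v$ of length at most $n$ are distinguished by a sentence of rank at most $r+1$. It can be constructed in time polynomial in $n$ and $2^r$.*

*Proof.* Let $x$ be the first position where the strings differ. Say that $u$ has the letter $a$ there, while $v$ has another letter or has ended. If $x\le3$, constant rank suffices. Otherwise put $k=r^2+3$ and $K=6k^2$, and choose $\ell$ with $3+\ell K<x\le3+(\ell+1)K$.

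Replace the letter at each position $y$ by the *virtual letter* $(y-3)\bmod K$. The two resulting strings have $c_i=3+iK$, except possibly at the end of the last block. Take the formula $\mathrm{Loc}$ for these strings. We will eliminate its letter predicates while keeping its rank at most $r$.

A given distance of at most $K$ is expressible at rank $O(\log K)=O(\log r)$, by repeated halving as in [14]. Condition (W3) now says that consecutive cuts are $K$ apart, which has rank $O(\log r)$. Elsewhere, letters are tested only at positions of bodies. For well-formed $X$, such a position $y$ has virtual letter $e$ exactly when
$$\lambda_e(y):=[110](y-e-1)$$
holds. Let $\rho=O(\log r)$, with $\rho\ge3$, bound the ranks of these formulas. Put $s=\lceil\log K\rceil$.

If $j\le\rho+s+1$, substitute the formulas $\lambda_e$ throughout $\Pi_j$. The resulting rank is at most $2\rho+s+4$, which is at most $r$ for large $r$.

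For larger $j$, we store the $s$ bits of the virtual letters in the variables $Z_i$ with $\rho+2\le i\le\rho+s+1$, one bit per variable. Replace each such $Z_i$ by a variable $Z_i^*$. Add to its guard the condition that, on all positions of bodies, $Z_i^*$ agrees with the assigned bit. This condition has rank at most $\rho+1$.

The positions satisfying $[110]$ lie outside the bodies, so $Z_i^*$ remains free there. Replace each atom $Z_i(y)$ by the following condition of rank three: $y$ is a zero before the flag, and the last position before $y$ satisfying $[110]$ belongs to $Z_i^*$. The set of zeros of any collection of bodies can be represented in this way. So the meaning of the formula is unchanged.

The guards $G_i$ with $i\le\rho$, and the innermost formulas $\mathrm{Val}_0(Z_0)$, lie in the scope of all $s$ new variables. They mention no replaced variable. In them, we read virtual letters from the $Z_i^*$ without quantifiers, so their ranks do not change.

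In the other guards and in $\mathrm{Link}_j$, we use the formulas $\lambda_e$. Their ranks become at most $\rho+3$. This is at most $i+2$ for $i\ge\rho+1$, and at most $j+2$. The induction in Lemma 4 therefore still gives rank at most $j+3$ for $\Pi_j$.

Call the resulting formula $\mathrm{Loc}'$. The required sentence says that, for some $X$ satisfying $\mathrm{Loc}'$, the position $x-3-\ell K$ steps after the flag exists and carries the real letter $a$. By Proposition 1, it holds in $u$ and fails in $v$. ∎

## 5 The Algorithm and Its Analysis

As in [14], we distinguish each positive string from each negative string and combine the results. Every sentence returned by Distinguish is negated, if necessary, so that it holds in $u$. Its construction tells us which string satisfies it.

**Algorithm 1.** On input $\mathcal S=(P,N)$, return
$$\varphi_{\mathcal S}=\bigvee_{u\in P}\ \bigwedge_{v\in N}\mathrm{Distinguish}(u,v).$$

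**Distinguish$(u,v)$.** Put $n=\max(|u|,|v|)$. For $r=1,2,\dots$, perform the first applicable step.

1. If $r\le2$, compute the two types of rank $r$. If they differ, return $\chi_{\mathrm{tp}_r(u)}$.
2. If $r\ge r_0$ and $n\le\exp_{r-1}(r^2)$, return the sentence of Proposition 3.
3. Otherwise, take the least $k\ge r^2+3$ with $n\le\exp_{r-1}(k-3)$. Compute the blocks for $K=6k^2$. If their numbers differ, or corresponding blocks have different types of rank $r$, return the sentence of Proposition 2.

Let $h(n)$ be the least $r\ge1$ with $n\le\exp_{r-1}(r^2)$.

**Theorem 1.** *For every sample $\mathcal S$ of strings with order and successor, Algorithm 1 returns a consistent MSO sentence of rank at most $\mathrm{opt}(\mathcal S)+1$. Its running time is bounded by a polynomial in $|\mathcal S|$ that does not depend on the alphabet.*

*Proof.* Distinguish stops by round $\max(r_0,h(n))$. Its output is true in $u$ and false in $v$, so $\varphi_{\mathcal S}$ is consistent.

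Next, we show that passing round $r$ without returning implies $u\equiv_r v$. This is immediate for $r\le2$. Distinct strings with the same type of rank two have length at least four and the same first three letters. So for $r\ge3$, the claim follows from Lemma 1 applied to this prefix and the blocks.

If Distinguish returns in round $r$, then $u\equiv_{r-1}v$, and hence $\mathrm{opt}(\mathcal S)\ge r$. The returned sentence has rank at most $r+1$. This proves the rank bound.

Finally, we bound the time. Since $h(n)\le\log^*n+1$, we have $2^r=O(n)$. Steps 1 and 2 are therefore polynomial. For step 3, it suffices to show $E(r,2K)=O(n)$.

If $k=r^2+3$ in step 3, then $r<r_0$, so $E(r,2K)$ is bounded by an absolute constant. Otherwise, minimality of $k$ gives $n>\exp_{r-1}(k-4)$. Because $r\le\sqrt k$, there is an absolute constant $k_1$ such that
$$(2^r\cdot12k^2)^\kappa\le2^{k-4}\qquad\text{for }k\ge k_1.$$
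For these $k$, we get $E(r,2K)\le\exp_{r-1}(k-4)<n$. For $k<k_1$, both $k$ and $r$ are bounded. ∎

**Theorem 2.** *For all sufficiently large $n$ and every alphabet with at least two letters, the maximum of $\mathrm{opt}(\mathcal S)$ over samples of strings of length at most $n$ is $h(n)$ or $h(n)+1$. Moreover,*
$$h(n)=\log^*n-\log^*\log^*n+O(1).$$

*Proof.* Proposition 3 gives the upper bound. For the lower bound, put $r=h(n)-1$. For large $n$,
$$n>\exp_{r-1}(r^2)>\exp_{r-1}(\kappa(r+1))+1=E(r,2)+1.$$
By Lemma 2, binary strings have fewer than $2^n$ types of rank $r$. So two distinct binary strings of length $n$ need rank at least $h(n)$.

The definition of $h$ gives $\log^*n=h(n)+\log^*h(n)+O(1)$, which implies the last assertion. ∎

**Corollary 1.** *Over a fixed alphabet, a consistent sentence of rank exactly $\mathrm{opt}(\mathcal S)$ can be found in time $2^{|\mathcal S|^{o(1)}}$.*

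*Proof.* Put $n=|\mathcal S|$ and $r=\max(r_0,h(n))$. For each pair, compute the types up to rank $r$ and use the first rank at which they differ. If there is none, Proposition 3 gives a sentence of minimal rank for that pair. For large $n$ and a fixed number $A$ of letters, $n>\exp_{r-2}((r-1)^2)$, while $\log E(r,A)=\exp_{r-2}(O(r))=n^{o(1)}$. ∎

## 6 Hardness of Exact Minimization

We use the theorem of Dinur, Regev and Smyth [3]: for every constant $c\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $c$-colorable. A coloring must leave no edge monochromatic.

The use of strings that evaluate into the minimal ideal of a finite semigroup is taken from Almeida, Volkov and Goldberg [1]. Hypergraph colorings are also used to build semigroup identities in [8].

**Lemma 5.** *Every string $w$ over $A$ letters has a set $I(w)$ of at most $7(A+1)^4$ positions with the following property. Replace disjoint factors $g$ avoiding $I(w)$ by strings $g'$, where all $g$ and $g'$ have length at least three. Suppose that each $g'$ has the same first two and last two letters as $g$, and that all its factors of length three occur in $g$. Then $\mathrm{tp}_2$ is unchanged.*

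*Proof.* Let $I(w)$ contain the first and last occurrence of each letter, and one witnessing window for each member of $\mathrm{el}_2(w)$. The size bound follows from (1).

First and last occurrences remain so after the replacements. The triple of a position is determined by its window and by the place of that window among these occurrences. So the witnesses retain their triples. A window inside $g'$ has the triple of a window inside $g$. Every other window meets each $g'$ only in its first two or last two letters, and has a counterpart in $w$ with the same triple. ∎

**Theorem 3.** *When the alphabet is part of the input, deciding whether $\mathrm{opt}(\mathcal S)\le3$ is NP-hard, even for one positive and one negative string.*

*Proof.* Let $M$ be the monoid of binary relations on $\{0,1\}^2$. Put $\omega=|M|!$ and $c=|M|^{2\omega}$. These are constants.

Given a 3-uniform hypergraph $H$, let $\Lambda$ contain letters $a^+,a^-$ for each vertex $a$, and the four brackets $[\,,\,]\,,\langle\,,\rangle$. Put $\Sigma=\Lambda\cup\{\flat\}$ and $T=30(2|\Sigma|+1)^4$. For each edge $e=\{a_1,a_2,a_3\}$, let

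$$y_e=[a_1^+a_2^+a_3^+][a_1^-a_2^-a_3^-],\qquad x_e=[a_1^+a_1^+a_1^+][a_1^-a_1^-a_1^-].$$

Put $D=\big\langle(\prod_e y_e)^{T+1}\big\rangle$. Number the displayed occurrences of the strings $y_e$ in $D$. Obtain $B_i$ by changing the $i$th occurrence to the corresponding $x_e$. Let $U$ concatenate all products of at most $|M|$ strings $B_i$, and define

$$L=U^\omega,\qquad F=(LDL)^\omega,\qquad F_i=(LB_iL)^\omega,$$

$$G=\prod_iL^{T+1}F_iL^{T+1},\qquad v_0=G^T,\qquad u_0=v_0Fv_0.$$

Let $\mathrm{enc}$ replace each letter $\lambda$ by $\lambda\flat\flat$. The sample consists of $u=\mathrm{enc}(u_0)$ and $v=\mathrm{enc}(v_0)$. It is constructed in polynomial time.

*Suppose that $H$ is 2-colorable.* Call $a^+$ true if $a$ has the first color, and $a^-$ true otherwise. Every pair of square brackets in $D$ encloses a true letter. Every $B_i$ has a pair that does not.

Consider the sentence asserting the existence of a set $X$ that contains an occurrence of $\langle$ and a later occurrence of $\rangle$, and such that every position $y$ strictly between two such members satisfies:

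- if $y$ carries $[$, then $y\notin X$;
- if $y$ carries $]$, then $y\in X$;
- if $y\in X$ and its letter is not true, then $y-1\in X$.

This sentence has rank three. It fails in $v$, because these conditions would force a true letter into every pair of square brackets of some $B_i$. To satisfy it in $u$, take the interval from $\langle$ to $\rangle$ in one copy of $\mathrm{enc}(D)$. From each pair of square brackets, remove the opening bracket and the positions between it and the first true letter.

*Suppose that $H$ is not $c$-colorable.* We prove $u\equiv_3v$ in three steps. Call $L$, $F$ and the $F_i$ *atoms*.

*Step 1. Every homomorphism $f:\Lambda^*\to M$ maps all atoms to the same idempotent.*

Let $M'$ be the semigroup generated by the $f(B_i)$. Each of its elements is a product of at most $|M|$ generators, so $f(U)$ lies in its minimal ideal. Thus $\eta=f(L)$ is an idempotent of that ideal, and $\eta M'\eta$ is a group with identity $\eta$. Its order divides $\omega$, so $f(F_i)=\eta$.

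The coloring $a\mapsto(f(a^+),f(a^-))$ has a monochromatic edge. Hence $f(D)=f(B_i)$ for some $i$, and $f(F)=\eta$ as well.

*Step 2. Protect at most $T$ positions of $w\in\{u_0,v_0\}$, including the first and last. Assign a homomorphism into $M$ to each maximal unprotected interval, called a gap. Then the other string can be obtained by replacing each gap with a nonempty string having the same image.*

If $w=u_0$, we first eliminate $F$. Each of its $\omega$ copies of $D$ contains $T+1$ lists of the edges. For some index, the list with that index is unprotected in all $\omega$ copies. Each of these lists lies within one gap. Color a vertex $a$ by the images of $a^+$ and $a^-$ under the $\omega$ corresponding homomorphisms. This uses at most $c$ colors, so some edge $e$ is monochromatic. Replacing $y_e$ by $x_e$ in these lists preserves the images and turns $F$ into some $F_i$.

In both cases we now have a product of atoms $L$ and $F_i$. There are at least $T+1$ copies of $L$ at each end and between any two other atoms. The atoms containing protected positions form between two and $T$ maximal runs, each of at most $T$ atoms. The first and last runs are powers of $L$. Every run occurs in $G$ away from its first and last atom.

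In the other string, place the first run at the start and the last run at the end. Place each remaining run, say the $j$th, in the interior of the $j$th copy of $G$. In both strings, consecutive runs are separated by a nonempty product of atoms. In the original string, this product lies within one gap. By Step 1, exchanging the two products preserves the image of that gap.

*Step 3. The Duplicator can answer the first move while preserving $\equiv_2$.*

Suppose that the Spoiler chooses a set $Z$ in $\mathrm{enc}(w)$. Let $I$ be the set given by Lemma 5 for $(\mathrm{enc}(w),Z)$. Protect the first and last positions of $w$, all positions whose encodings meet $I$, and the successors of the latter. At most $2|I|+2\le T$ positions are protected.

For a gap $\gamma$, let $g$ be the corresponding factor $\flat\flat\,\mathrm{enc}(\gamma)$, with its bits from $Z$. These factors are disjoint and avoid $I$. Assign to $\gamma$ the following homomorphism $f$. The relation $f(\lambda)$ contains $((\beta_1,\beta_2),(\beta_4,\beta_5))$ if, for some $\beta_3$, all factors of length three of $\flat\flat\lambda\flat\flat$ with bits $\beta_1\cdots\beta_5$ occur in $g$.

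The first two and last two bits of $g$ are related by $f(\gamma)$. Step 2 replaces $\gamma$ by some $\gamma'$ with $f(\gamma')=f(\gamma)$. So $\flat\flat\,\mathrm{enc}(\gamma')$ can be given bits that satisfy the hypotheses of Lemma 5. These bits, together with the unchanged ones, are the Duplicator's answer.

Suppose instead that the Spoiler chooses a position, with factorization $pmq$. Let $I$ consist of $I(p)$, $I(q)$ and the window. Again $2|I|+2\le T$. The same argument, with all bits zero, factorizes the other string as $p'mq'$ with $p\equiv_2p'$ and $q\equiv_2q'$. Lemma 1 completes the step.

Thus $\mathrm{opt}(\mathcal S)\le3$ if $H$ is 2-colorable, and $\mathrm{opt}(\mathcal S)\ge4$ if $H$ is not $c$-colorable. ∎

## 7 Conclusions and Future Work

For strings with order and successor over an input alphabet, the minimal rank of a consistent MSO sentence can be approached within one in polynomial time. Unless P = NP, it cannot be attained in polynomial time. The order is definable from the successor at rank three, and the endpoints are definable at constant rank. So Theorems 1 and 2 also hold in the successor vocabulary of [14], with a larger additive constant.

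The hardness proof needs a growing alphabet. We leave open whether exact minimization is polynomial over a fixed alphabet. By Corollary 1, NP-hardness in that case would put NP in subexponential time.

Our sentences are tailored to the sample, and we make no claim about their behavior on unseen strings. Combining small rank with such a guarantee is a natural next problem, as is extending the block argument to trees.
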